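# Learning Mixed Equilibria with State-Coupled Regularizers in Stochastic Games with Long-Run Average Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized learning preserves volume in matrix games, which prevents it from stabilizing their regular mixed equilibria. A similar conservation law is known for entropic learning in stochastic games. The payoff-based policy gradient method of Zhang and Mu, however, allows a player's regularizer to couple her behavior in different states. We ask which equilibria this freedom makes learnable, and answer the question for generic games with long-run average payoffs. Call an equilibrium stabilizable if fixed smooth regularizers make it asymptotically stable in all nearby games. We prove that a mixed equilibrium is stabilizable if and only if exactly two players randomize, one of them does so in at least two states, and its index is $+1$. In particular, the equilibrium of almost every zero-sum game is stabilizable unless randomization occurs in exactly one state. Polynomial regularizers of degree four suffice. With them, the bandit algorithm converges locally to the exact equilibrium with high probability, using no optimism, averaging or perturbation of the rewards.

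## 1 Introduction

Randomization has been part of the theory of stochastic games since Shapley [17], because a game may have no equilibrium in deterministic stationary policies. It is therefore important to know whether a learning algorithm can settle at a mixed equilibrium.

For long-run average payoffs, Zhang and Mu [19] proposed a bandit algorithm that combines a one-point gradient estimator [3] with the regularized Robbins–Monro template [15]. They proved convergence under a variational stability condition. Related local results for other payoff criteria assume variational stability [11] or strictness [20]. As Remark 3.1 explains, conditions of this kind exclude every regular mixed equilibrium.

The literature suggests that this exclusion is unavoidable. In matrix games, regularized learning preserves volume, so among quasi-strict equilibria only the strict ones are asymptotically stable. This goes back to Eshel and Akin [6] for the replicator dynamics and is due to Flokas et al. [8] for general regularizers; see [10] for bandit feedback. Geng et al. [9] recently found an invariant weighted volume for entropic actor–critic dynamics in discounted stochastic games, and deduced that no fully mixed equilibrium is asymptotically stable. The usual remedies change the learning rule, by optimism [18] or by an entropy bonus that moves the equilibrium [9].

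The framework of [19] has a freedom that these results do not address. A regularizer there is any strongly convex function of a player's *whole policy*, and it need not be a sum over states. We ask which equilibria the algorithm can learn when this freedom is used. Our contributions are the following.

1. We compute the rate at which the learning dynamics change volume. Regularizers that are sums over states obey a conservation law like that of [9]. State-coupled regularizers can break it.
2. We show that the quadratic part of the regularizers can make one oscillation mode dissipative, and that the cubic part can then drain all other modes into it.
3. For any number of players, states and actions, we classify the stabilizable equilibria of almost every game, and of almost every two-player zero-sum game.
4. We prove that the bandit algorithm converges to these equilibria with high probability from nearby, and with positive probability from anywhere. This addresses the questions on local convergence and zero-sum games raised in [19, Section 6].

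Our main tool is the Poincaré–Dulac normal form [1], which Hofbauer [14] used for the conservative bimatrix replicator dynamics. The genericity argument follows the method of [12, 5].

Section 2 fixes the model and Section 3 studies payoffs near an equilibrium. Section 4 presents the algorithm and its local dynamics. Section 5 contains the main results, and Section 6 discusses their limits. Proofs are in the appendices.

## 2 Problem Setup and Preliminaries

We fix finite sets of players $N$, states $S$ and actions $\mathcal A_i$, with $|\mathcal A_i|\ge2$. A game $\mathcal G$ consists of transition probabilities $P(s'|s,a)$ and real rewards $r_i(s,a)$. "Almost every" refers to Lebesgue measure on these data. For two-player zero-sum games it refers to the data $(P,r_1)$.

**Assumption 2.1.** All transition probabilities are positive.

This holds in almost every game. It implies that every induced chain contracts $\ell_1$ distances between distributions by a common factor $e^{-1/\tau}$, as assumed in [19].

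By omitting one action in each state, we regard the set $\Pi_i$ of stationary policies as a polytope of full dimension $k_i=|S|(|\mathcal A_i|-1)$. Put $\Pi=\prod_i\Pi_i$. A profile $\pi$ induces a transition matrix $P_\pi$ with stationary distribution $(p_s(\pi))_s$. The payoffs and individual gradients are
$$V_i(\pi)=\sum_s p_s(\pi)\,\mathbb E_{a\sim\pi(\cdot|s)}[r_i(s,a)],\qquad v_i=\nabla_iV_i .$$
Let $w_s$ be the principal minor of $I-P_\pi$ obtained by deleting row and column $s$. By Cramer's rule,
$$p_s=w_s/Z,\qquad Z=\textstyle\sum_s w_s>0. \tag{2.1}$$
Thus payoffs are analytic in $(P,r,\pi)$, and $w_s$ does not depend on the play in state $s$. For a direction $e$ in a player's policy space, $e_s$ denotes its component at state $s$, and $\partial_e$ denotes the directional derivative.

**Definition 2.1 (Nash equilibrium).** A profile $\pi^*$ is a Nash equilibrium if each $\pi_i^*$ maximizes $V_i(\cdot,\pi^*_{-i})$ on $\Pi_i$. It is *mixed* if it is not deterministic.

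Let $\Phi=\prod_i\Phi_i$ be the smallest face of $\Pi$ containing $\pi^*$. Write $v^\Phi$ for the vector of individual gradients along $\Phi$, and $J$ for its Jacobian along $\Phi$ at $\pi^*$.

**Definition 2.2 (Regular equilibrium).** An equilibrium is *regular* if $J$ is invertible and each $V_i$ has a strictly negative derivative whenever player $i$ moves probability to an unused action. Its *index* is the sign of $\det(-J)$, taken as $+1$ if $\Phi$ is a point.

Equilibria are characterized by their first-order conditions (see Lemma 3.1). By the implicit function theorem, a regular equilibrium therefore has a *continuation* in every nearby game: a locally unique regular equilibrium with the same support.

## 3 Properties of Payoff Functions near an Equilibrium

We start from the standard performance difference identity.

**Lemma 3.1.** Fix $\pi$ and $i$. There are functions $R_s$ of the mixed actions at $s$, affine in each player's mixed action and vanishing at $\pi$, such that
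$$V_i(\pi')-V_i(\pi)=\sum_s p_s(\pi')R_s(\pi'). \tag{3.1}$$
Consequently, for every direction $e$ of player $i$,
$$V_i(\pi+e)-V_i(\pi)=\sum_s\frac{p_s(\pi+e)}{p_s(\pi)}\,\partial_{e_s}V_i(\pi),\qquad \partial_e^2V_i=2\sum_s(\partial_e\log p_s)\,\partial_{e_s}V_i. \tag{3.2}$$

So first-order stationary profiles are equilibria. Moreover, at an equilibrium, $V_i(\cdot,\pi^*_{-i})$ is constant on $\Phi_i$. The diagonal blocks of $J$ therefore vanish, and at least two players randomize at a regular mixed equilibrium.

**Remark 3.1.** Theorem 5.1 of [19] assumes that every equilibrium $\pi^*$ satisfies $\langle v(\pi),\pi-\pi^*\rangle\le0$ on $\Pi$, and that for one of them equality holds only at equilibria. The equilibria then form a convex set, so a regular equilibrium is unique. But equality holds at every unilateral deviation within $\Phi$. Hence $\Phi$ is a point.

Suppose now that $\pi^*$ is regular and that only players 1 and 2 randomize. Use coordinates $x$ on $\Phi_1$ and $y$ on $\Phi_2$, centered at $\pi^*$. Define matrices by the following derivatives at $\pi^*$:
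$$e^\top A_sf=\partial_{e_s}\partial_fV_1,\qquad f^\top B_se=\partial_{f_s}\partial_eV_2,\qquad e^\top K_sf=\partial_e\partial_f\log p_s .$$
Here $e$ is a direction in $\Phi_1$ and $f$ a direction in $\Phi_2$. The off-diagonal blocks of $J$ are $A=\sum_sA_s$ and $B=\sum_sB_s$. Hence the two faces have the same dimension $d$, both matrices are invertible, and the index is the sign of $\det M$, where $M=-A^{-\top}B$. Put
$$\Gamma_1(e,f)=\sum_s(e^\top A_sf)(e^\top K_sf),\qquad \Gamma_2(e,f)=\sum_s(f^\top B_se)(e^\top K_sf).$$

In a zero-sum game, both partial gradients of $V_1$ along $\Phi$ vanish at $\pi^*$. Each $R_s$ is then bilinear in $(x_s,y_s)$, and
$$V_1(x,y)-V_1(\pi^*)=\sum_s\frac{p_s(x,y)}{p_s(\pi^*)}\,x^\top A_sy. \tag{3.3}$$
In this case $A$ is block diagonal over states, $M=I$ and $\Gamma_2=-\Gamma_1$. The part of $V_1$ that is quadratic in $x$ and linear in $y$ is $q(x)^\top Ay$, where $q(x)=\sum_s(\partial_x\log p_s(\pi^*))\,x_s$.

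**Definition 3.1 (Dissipative equilibrium).** A regular equilibrium with exactly two randomizing players is *dissipative* if:

- **(D1)** for some $i\in\{1,2\}$ there are $e,f$ with $\partial_e\partial_fV_i(\pi^*)=0$ and $\Gamma_i(e,f)<0$;
- **(D2)** $M$ has $d$ distinct complex eigenvalues, or the game is two-player zero-sum and $q\ne0$.

Condition (D1) forces $d\ge2$.

**Example 3.1 (Matching pennies in two states).** Let $S=\{1,2\}$, $\mathcal A_i=\{\pm1\}$ and $r_1=-r_2=a_1a_2$. Let $P(2|1,a)=(4+a_1+a_2)/8$ and $P(1|2,a)=1/2$. With mean actions as coordinates, $p_1=4/(8+x_1+y_1)$ and $V_1=p_1x_1y_1+p_2x_2y_2$. Uniform play is a regular equilibrium with $A=I/2$ and $q\neq0$. For $e=(1,1)$ and $f=(1,-1)$ we have $e^\top Af=0$ and $\Gamma_2(e,f)=-1/32$. So this equilibrium is dissipative.

**Theorem 3.2.** In almost every game, and in almost every two-player zero-sum game, all equilibria are regular. Moreover, an equilibrium is dissipative whenever exactly two players randomize and one of them does so in at least two states.

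## 4 The Learning Framework

### 4.1 The algorithm and its mean dynamics

**Definition 4.1 (Smooth regularizer).** A smooth regularizer is a strongly convex function $h_i$ on $\Pi_i$ that extends smoothly to a neighborhood of $\Pi_i$. Its mirror map is $Q_i(Y_i)=\arg\max_{\pi_i\in\Pi_i}\{\langle Y_i,\pi_i\rangle-h_i(\pi_i)\}$.

We write $h=\sum_ih_i$ and $Q=(Q_i)_i$. The map $Q$ is Lipschitz. Fix a ball with center $o_i$ and radius $\varrho_i$ in the interior of each $\Pi_i$.

**Algorithm 1** ([19]). In period $t=0,1,\dots$, player $i$ does the following.

1. She sets $\pi_i^t=Q_i(Y_i^t)$ and independently draws $u_i^t$ uniformly from the unit sphere of $\mathbb R^{k_i}$.
2. She plays $\hat\pi_i^t=\pi_i^t+\delta^t\big(u_i^t-(\pi_i^t-o_i)/\varrho_i\big)$ for $T^t+1$ stages and records her last reward $\hat V_i^t$.
3. She sets $Y_i^{t+1}=Y_i^t+\gamma^t(k_i/\delta^t)\hat V_i^tu_i^t$.

In [19], the estimate is first lifted to unreduced coordinates, which multiplies it in each state by $I+\mathbf 1\mathbf 1^\top$. With two actions this only doubles the step size. With more actions it changes the direction of the gradient, so we omit it.

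As in [19], we call the parameters *admissible* if $\gamma^t>0$, $T^t\ge1$, $0<\delta^t<\min_i\varrho_i$, $\delta^t\to0$, and
$$\sum_t\gamma^t=\infty,\qquad \sum_t\epsilon_t<\infty,\quad\text{where }\ \epsilon_t=\gamma^t\delta^t+\Big(\frac{\gamma^t}{\delta^t}\Big)^2+\frac{\gamma^t}{\delta^t}e^{-T^t/\tau}.$$
The mean dynamics of the algorithm are
$$\dot Y=v(Q(Y)). \tag{4.1}$$
Following [8], $\pi^*$ is *asymptotically stable* if, for every neighborhood $U$ of $\pi^*$, all solutions with $Q(Y(0))$ close enough to $\pi^*$ satisfy $Q(Y(t))\in U$ for all $t\ge0$ and $Q(Y(t))\to\pi^*$.

### 4.2 Reduction to the support

Let $\pi^*$ be regular, and let $\zeta$ be the restriction of $Y-\nabla h(\pi^*)$ to the directions of $\Phi$. For small $\zeta$, let $X(\zeta)\in\Phi$ be the point at which $\nabla h-\nabla h(\pi^*)$ has restriction $\zeta$. The *face dynamics* are
$$\dot\zeta=F(\zeta):=v^\Phi(X(\zeta)). \tag{4.2}$$

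**Lemma 4.1.**

1. If $\pi^*$ is asymptotically stable, then so is $\zeta=0$ under (4.2).
2. Suppose a smooth function $W$ satisfies $W\asymp|\zeta|^2$ and $\langle\nabla W,F\rangle\le-cW^2$ near $0$, with $c>0$. Then, on the set where $Q(Y)$ is close to $\pi^*$, there is a function $L$ with bounded, uniformly locally Lipschitz gradient such that
$$L\asymp|Q(Y)-\pi^*|^2,\qquad\langle\nabla L,v(Q(Y))\rangle\le-c'L^2$$
for some $c'>0$. In particular, $\pi^*$ is asymptotically stable and $|Q(Y(t))-\pi^*|=O(t^{-1/2})$.

Let $G_i$ be the inverse Hessian of $h_i|_{\Phi_i}$, and let $F_{i,s}$ be the component of $F$ belonging to player $i$ and state $s$.

**Lemma 4.2.** With gradients taken along $\Phi$,
$$\operatorname{div}F=2\sum_{i,s}\langle\nabla_i\log p_s,\;G_iF_{i,s}\rangle. \tag{4.3}$$
If every $h_i|_{\Phi_i}$ is a sum over states, then (4.2) preserves the measure $Z(X(\zeta))^2\,d\zeta$.

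The last statement is the policy gradient counterpart of [9, Theorem 1].

### 4.3 Oscillation modes and their interaction

Suppose that only players 1 and 2 randomize, and write $\zeta=(\xi,\eta)$. Since $X$ is the gradient of a convex conjugate,
$$x=G\xi+\nabla\phi(\xi)+O(|\xi|^3),\qquad y=H\eta+\nabla\psi(\eta)+O(|\eta|^3), \tag{4.4}$$
where $G,H$ are symmetric positive definite and $\phi,\psi$ are cubic forms. These are our design parameters.

The linearized dynamics are $\dot x=GAy$, $\dot y=HBx$. Their trace is zero, so stability can only come from nonlinear terms. Call $(G,H)$ *elliptic* if $GAHB$ has $d$ distinct negative eigenvalues $-\omega_l^2$. There are then nonzero real *modes* $(x^l,y^l)$ with
$$GAy^l=\omega_lx^l,\qquad HBx^l=-\omega_ly^l .$$
Writing $x=\sum_l(\operatorname{Im}z_l)x^l$ and $y=\sum_l(\operatorname{Re}z_l)y^l$ gives $\dot z_l=\mathrm i\omega_lz_l$ to first order.

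Call the pair *nonresonant* if $\sum_ln_l\omega_l\ne0$ for all integer vectors with $0<\sum_l|n_l|\le4$. In that case the Poincaré–Dulac theorem gives a change of variables, tangent to the identity, after which the energies $I_k=|z_k|^2$ satisfy
$$\dot I_k=I_k\sum_lC_{kl}I_l+O(|z|^5). \tag{4.5}$$
The next three lemmas describe how much control we have over the real matrix $C$.

**Lemma 4.3 (Sum rule).** For every $\phi$ and $\psi$,
$$2C_{ll}+\sum_{k\ne l}C_{kl}=\kappa_l:=\sum_s\Big[(K_sy^l)^\top GA_sy^l+(K_s^\top x^l)^\top HB_sx^l\Big].$$

**Lemma 4.4 (One dissipative mode).** If $\pi^*$ is dissipative and has index $+1$, there is a nonempty open set of elliptic pairs for which some $\kappa_l$ is negative.

**Lemma 4.5 (Transfer between modes).** If $\pi^*$ is dissipative, every nonempty open set of elliptic pairs contains a nonresonant pair with the following property. For some $\phi$, the map $\psi\mapsto(C_{kl})_{k\ne l}$ is onto $\mathbb R^{d(d-1)}$.

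## 5 Convergence Analysis and Results

The players do not know the game exactly, so we require the same regularizers to work in all nearby games.

**Definition 5.1 (Stabilizable equilibrium).** A regular equilibrium $\pi^*$ of $\mathcal G$ is *stabilizable* if there are smooth regularizers for which, in every game close enough to $\mathcal G$, the continuation of $\pi^*$ is asymptotically stable.

The nearby games need not be zero-sum, even when $\mathcal G$ is.

**Theorem 5.1.** In almost every game, and in almost every two-player zero-sum game, an equilibrium is stabilizable if and only if

- (a) it is deterministic, or
- (b) exactly two players randomize, at least one of them randomizes in two or more states, and the index is $+1$.

The regularizers can be taken to be polynomials of degree at most four.

By (3.3), a regular equilibrium of a zero-sum game has index $+1$, and both players randomize in the same states. This gives the following consequence.

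**Corollary 5.2.** In almost every two-player zero-sum game, an equilibrium is stabilizable if and only if the number of states with randomization is different from one.

Theorem 5.1 follows from Theorem 3.2 and the next two results, neither of which needs genericity. The first also covers Algorithm 1 itself.

**Theorem 5.3.** Let $\pi^*$ be a regular equilibrium of $\mathcal G$ that is either deterministic, or dissipative with index $+1$. Then $\pi^*$ is stabilizable by polynomial regularizers of degree at most four. For these regularizers and every $\varepsilon\in(0,1)$, there are $\sigma>0$, a neighborhood $U$ of $\pi^*$, and a neighborhood of $\mathcal G$ in each game of which the following hold for admissible parameters.

1. If $Q(Y^0)\in U$ and $\sum_t\epsilon_t\le\sigma$, then $\pi^t$ and $\hat\pi^t$ converge to the continuation of $\pi^*$ with probability at least $1-\varepsilon$.
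2. If some state and joint action give every player a nonzero reward, then this convergence has positive probability for every $Y^0$, with no bound on $\sum_t\epsilon_t$.

**Theorem 5.4.** Let $\pi^*$ be a regular mixed equilibrium, and fix any smooth regularizers.

1. If its index is $-1$, then $\pi^*$ is not asymptotically stable.
2. If every $h_i|_{\Phi_i}$ is a sum over states, then $\pi^*$ is not asymptotically stable. This is automatic when each player randomizes in at most one state.
3. If three or more players randomize, there are arbitrarily close games in which $\pi^*$ is a regular equilibrium that is not asymptotically stable.

Thus uniform play in Example 3.1 is asymptotically stable for suitable quartic regularizers, but for no smooth regularizers that are sums over states.

One admissible choice of parameters is $\gamma^t=(t+t_0)^{-1}$, $\delta^t=(t+t_0)^{-1/3}$ and $T^t=\lceil\sqrt{t+t_0}\,\rceil$ with $t_0$ large. For this choice $\sum_t\epsilon_t\to0$ as $t_0\to\infty$.

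## 6 Discussion

The instability of mixed equilibria under regularized learning does not extend from matrix games to stochastic games. It does extend when the regularizers treat the states separately. Coupling the states makes a full-dimensional family of mixed equilibria learnable, and Theorem 5.1 identifies this family for generic games.

Our regularizers are designed for a neighborhood of a given game. Some dependence on the game is unavoidable, because negating all rewards preserves a fully mixed equilibrium and reverses time in (4.1). We have not estimated the size of the neighborhoods, and it would be interesting to adapt the regularizers from observed payoffs.

The negative results concern the mean dynamics. They use smoothness only near $\pi^*$, so they cover the entropic regularizer at fully mixed equilibria, but we have not treated steep regularizers at the boundary. With three randomizing players, we do not exclude stability that is destroyed by perturbing the game.

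## References

[1] V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 2nd ed., 1988.

[2] C. S. Ballantine. Stabilization by a diagonal matrix. *Proc. Amer. Math. Soc.* 25:728–734, 1970.

[3] M. Bravo, D. Leslie, P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

[4] M.-D. Choi, Z. Huang, C.-K. Li, N.-S. Sze. Every invertible matrix is diagonally equivalent to a matrix with distinct eigenvalues. *Linear Algebra Appl.* 436:3773–3776, 2012.

[5] U. Doraszelski, J. F. Escobar. A theory of regular Markov perfect equilibria in dynamic stochastic games: genericity, stability, and purification. *Theoretical Economics* 5, 2010.

[6] I. Eshel, E. Akin. Coevolutionary instability of mixed Nash solutions. *J. Math. Biol.* 18, 1983.

[7] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54:417–425, 1958.

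[8] L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. arXiv:2010.09514, 2020.

[9] Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang, F. Fu. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.

[10] A. Giannou, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. Survival of the strictest: stable and unstable equilibria under regularized learning with partial information. arXiv:2101.04667, 2021.

[11] A. Giannou, K. Lotidis, P. Mertikopoulos, E. V. Vlatakis-Gkaragkounis. On the convergence of policy gradient methods to Nash equilibria in general stochastic games. arXiv:2210.08857, 2022.

[12] J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. *Int. J. Game Theory* 2, 1973.

[13] M. W. Hirsch. *Differential Topology*. Springer, 1976.

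[14] J. Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? *J. Math. Biol.* 34, 1996.

[15] P. Mertikopoulos, Y.-P. Hsieh, V. Cevher. A unified stochastic approximation framework for learning in games. *Math. Programming* 203, 2024.

[16] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[17] L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci.* 39, 1953.

[18] C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.

[19] J. Zhang, Y. Mu. A payoff-based policy gradient method in stochastic games with long-run average payoffs. arXiv:2405.09811, 2024.

[20] R. Zhang, Z. Ren, N. Li. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198, 2021.

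## A Proofs for Section 3

**Proof of Lemma 3.1.** Let $b$ solve the Poisson equation of player $i$ at $\pi$. Let $R_s(\pi')$ be the expectation, under $a\sim\pi'(\cdot|s)$, of
$$r_i(s,a)-V_i(\pi)+\sum_{s'}P(s'|s,a)b(s')-b(s).$$
The Poisson equation says that $R_s(\pi)=0$. The terms in $b$ cancel when averaged against $p(\pi')$, which gives (3.1). Differentiating (3.1) gives $\partial_{e_s}V_i(\pi)=p_s(\pi)R_s(\pi+e)$, and hence the first identity in (3.2). The second is its second-order term in $e$. ∎

To prove Theorem 3.2, we specify rewards and transitions on a face through their expectations. Any function of the mixed actions at $s$ that is affine in each player's mixed action arises in this way. Two families of transitions will be used.

*Holding kernels.* In state $s$, with probability $\theta_s\in(0,1)$ draw the next state uniformly, and otherwise stay. Then $p_s\propto1/\theta_s$. If $|S|\ge2$, we get $\partial p_{s'}/\partial\theta_s\ne0$ for all $s,s'$.

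*Excursion kernels.* Take states $s_1\ne s_2$ and $s_3\ne s_2$. Put $a=\frac12+\ell(x_{s_1})$ and $b=\frac12+\ell'(y_{s_3})$, with small linear functions $\ell,\ell'$.

- If $s_3\ne s_1$, move from $s_1$ to $s_2$ with probability $a$, and otherwise to $s_3$. Move from $s_3$ to $s_2$ with probability $b$, and otherwise to $s_1$.
- If $s_3=s_1$, move from $s_1$ to $s_2$ with probability $a+b-ab$, and otherwise stay.

All remaining states lead to $s_1$. An excursion from $s_1$ visits $s_2$ at most once, so
$$\frac{p_{s_2}}{p_{s_1}}=a+b-ab,\qquad \partial_a\partial_b\log\frac{p_{s_2}}{p_{s_1}}=-\frac1{(a+b-ab)^2}\ne0. \tag{A.1}$$
The chain has one recurrent class, so (2.1) is valid near this kernel. The mixed derivative therefore stays nonzero when we mix in a small multiple of the uniform kernel to meet Assumption 2.1.

**Proof of Theorem 3.2.** There are finitely many faces, so fix one, $\Phi$. Let $\mathcal E$ be the set of triples $(P,r,\pi)$ with $\pi$ in the relative interior of $\Phi$ and $v^\Phi(\pi)=0$.

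For fixed $(P,\pi)$, the linear map $r\mapsto v^\Phi(\pi)$ is onto. Indeed, paying a player a linear function $\ell_s$ of her own deviation from $\pi$ in each state gives her the gradient $\sum_sp_s\ell_s$. In the zero-sum case, use the reward $\ell_s(x_s)-\ell'_s(y_s)$.

Thus $\mathcal E$ is a vector bundle over the pairs $(P,\pi)$. It is a connected analytic manifold with the same dimension as the space of games. The zero set of a nonzero analytic function on $\mathcal E$ is null, and so projects to a null set of games. To show that an analytic quantity is nonzero at all equilibria of almost every game, it therefore suffices to find one point of $\mathcal E$ where it is nonzero.

*Regularity.* The critical points of the projection from $\mathcal E$ to the games are those with $\det J=0$. Their image is null by Sard's theorem [13]. Adding a constant to the rewards of an unused action leaves the payoffs on $\Phi$ unchanged but changes the derivative toward that action. So these derivatives are generically nonzero, and hence negative at equilibria.

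From now on, suppose that only players 1 and 2 randomize on $\Phi$, that player 1 does so in at least two states, and that $J$ is invertible somewhere on $\mathcal E$.

*(D2) in general games.* Start from a point with invertible $J$. In (3.1) for player 1, $R_s(x_s,y_s)$ vanishes when $y_s=0$. Replace her reward by $R_s(x_s,(Ey)_s)$, where $E$ is real, diagonal and invertible. We remain in $\mathcal E$, the matrix $B$ is unchanged, and $A$ becomes $AE$. The new $M$ is similar to $-BA^{-\top}E^{-1}$.

By [4], every invertible complex matrix has distinct eigenvalues after multiplication by some invertible diagonal matrix. So the discriminant of the new $M$ is a nonzero polynomial in $E^{-1}$, and it is nonzero for some real $E$.

*(D1) in general games.* Choose a state $s_3$ where player 2 randomizes. Choose distinct states $s_1,s_2$ where player 1 randomizes, with $s_2\ne s_3$. Let $e^1,e^2$ be nonzero directions in $\Phi_1$ supported at $s_1,s_2$ respectively, and put $k=(K_{s_2}-K_{s_1})^\top e^1$.

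We claim that $k$ and $A^\top e^1$ are generically independent. By the two families of kernels and analyticity, some $(P,\pi)$ has $k\neq0$ and $\partial_{e^1}p_s\ne0$ for all $s$. Give player 1 the linear reward $\ell'_s(y_s)$ in state $s$, and give the others zero. This is a point of $\mathcal E$, and
$$(e^1)^\top Af=\sum_s(\partial_{e^1}p_s)\,\ell'_s(f_s)$$
is an arbitrary linear function of $f$. Since $d\ge2$, the claim follows.

When $A$ is invertible, $A^\top e^2$ is also independent of $A^\top e^1$. So generically there is $f^0$ with $(e^1)^\top Af^0=0$, $(e^2)^\top Af^0\ne0$ and $k^\top f^0\ne0$. Put $e=e^1+\varepsilon e^2$, and choose $f$ with $e^\top Af=0$ and $f\to f^0$ as $\varepsilon\to0$. Then $e^\top A_{s_2}f=-e^\top A_{s_1}f=\varepsilon(e^2)^\top Af$, and so
$$\Gamma_1(e,f)=\varepsilon\big[((e^2)^\top Af^0)(k^\top f^0)+o(1)\big].$$
This is negative for one sign of small $\varepsilon$.

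*Zero-sum games.* By (3.3), both players randomize in two common states $s_1,s_2$. Fix nonzero directions $e^j,f^j$ supported at $s_j$, and put $\alpha_j=(e^j)^\top Af^j$. For $e=e^1+e^2$ and $f=\alpha_2f^1-\alpha_1f^2$ we have $e^\top Af=0$ and
$$\Gamma_1(e,f)=\alpha_1\alpha_2\,e^\top(K_{s_1}-K_{s_2})f .$$
By (A.1), this analytic function is nonzero for an excursion kernel with $s_3=s_1$ and bilinear rewards with $\alpha_1\alpha_2\neq0$. Since $\Gamma_2=-\Gamma_1$, (D1) holds wherever it is nonzero. A holding kernel gives $q\ne0$, which proves (D2). ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** Shift $Y$ so that $\nabla h(\pi^*)=0$. Use affine coordinates $(\chi,\chi')$ centered at $\pi^*$, where $\chi$ runs along $\Phi$ and $\chi'$ lists the probabilities of the unused actions. Near $\pi^*$, the only constraint is $\chi'\ge0$. Write $Y=(\zeta,\zeta')$, and for small $\zeta$ put
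$$m=\zeta'-\nabla_{\chi'}h(X(\zeta)).$$

If $m\le0$, the optimality conditions give $Q(Y)=X(\zeta)$. Since $Q$ is Lipschitz, in general $Q(Y)=X(\zeta)+O(|m_+|)$. Conversely, if $\pi=Q(Y)$ is near $\pi^*$, then $\zeta=\nabla_\chi h(\pi)$ and $\zeta'\le\nabla_{\chi'}h(\pi)$. Hence
$$|\zeta|+|m_+|\asymp|Q(Y)-\pi^*|$$
whenever either side is small. In this region $\dot\zeta=F(\zeta)+O(|m_+|)$ is small. By regularity, every component of $\dot m$ is therefore at most some constant $-c_1<0$.

For part 1, a solution starting with $m=0$ keeps $m\le0$ while it stays near $\pi^*$, and so it follows (4.2).

For part 2, put $L=W(\zeta)+|m_+|^2$. On a small enough region,
$$\dot L\le-cW^2+O(|\zeta||m_+|)-2c_1|m_+|\le-c'L^2 .$$
The bounds on $\nabla L$ hold because $m$ is affine in $\zeta'$ and smooth in $\zeta$. ∎

**Proof of Lemma 4.2.** We have $\operatorname{div}F=\sum_i\operatorname{tr}(\nabla_i^2V_i\,G_i)$, so (4.3) follows from (3.2). If $h_i|_{\Phi_i}$ is a sum over states, then $G_i$ is block diagonal, and $G_iF_{i,s}$ is the velocity of player $i$'s policy at $s$. Along this vector $w_s$ is constant, so we may replace $\log p_s$ by $-\log Z$. Hence $\operatorname{div}F=-2\frac{d}{dt}\log Z$, that is, $\operatorname{div}(Z^2F)=0$. ∎

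We next record the facts about normal forms that we need, allowing complex coefficients. Let $F=F_1+F_2+F_3+\cdots$ be the expansion of a vector field in homogeneous terms. Suppose $F_1$ has nonresonant eigenvalues $\lambda_{\pm k}=\pm\lambda_k$. Take eigencoordinates $z_{\pm k}$ and put $I_k=z_kz_{-k}$. A change of variables tangent to the identity gives
$$\dot z_a=z_a\Big(\lambda_a+\sum_lc_{al}I_l\Big)+O(|z|^4),\qquad C_{kl}=c_{kl}+c_{-k,l}. \tag{B.1}$$
In the real elliptic case, $z_{-k}=\bar z_k$. Comparing terms shows that $c_{al}$ is the coefficient of $z_aI_l$ in component $a$ of $F_3+DF_2\cdot u$. Here $u$ is the unique quadratic map with $Du\cdot F_1-F_1(u)=F_2$. Two facts follow.

- **(F1)** For fixed $F_1$, the matrix $C$ is a linear function of $F_3$ plus a quadratic function of $F_2$. Locally it depends analytically on $F_1,F_2,F_3$. Another choice of eigencoordinates only relabels the modes and multiplies columns by nonzero constants.
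- **(F2)** If a linear involution transforms $F$ into $-F$, then $C=0$. Indeed, it exchanges the eigenlines of $\pm\lambda_k$ and fixes every $I_k$, so uniqueness of the coefficients gives $C=-C$.

**Proof of Lemma 4.3.** The coefficient of $I_l$ in the divergence of (B.1) is $C_{ll}+\sum_kC_{kl}$.

The time derivative of any smooth function has zero coefficient at $I_l$, because (B.1) has no quadratic terms and its linear part conserves $I_l$. The divergence of (B.1) differs from $\operatorname{div}F$ by such a derivative, namely that of the logarithm of the Jacobian of the coordinate change.

By (4.3), $\operatorname{div}F=\langle\vartheta(\zeta),F(\zeta)\rangle$ for a smooth $\vartheta$. The term $\langle\vartheta(0),F\rangle$ is also a time derivative. So the required coefficient is the mean of $\langle D\vartheta(0)\zeta,F_1(\zeta)\rangle$ over the linear orbit $x=x^l\sin\theta$, $y=y^l\cos\theta$.

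On this orbit, player 1 has $F_{1,s}=A_sy^l\cos\theta$ to first order. Only the derivative of her part of $\vartheta$ with respect to $y$ therefore contributes to the mean. Since $G_1$ does not depend on $y$, her contribution is the mean of
$$2\cos^2\theta\sum_s(K_sy^l)^\top GA_sy^l .$$
Likewise, player 2 contributes the mean of $2\sin^2\theta\sum_s(K_s^\top x^l)^\top HB_sx^l$. ∎

**Proof of Lemma 4.4.** From (D2) we use only that $M=I$ or $M$ has distinct eigenvalues. Exchanging the players inverts the eigenvalues of $M$, so we may assume that $e^\top Af=0$ and $\Gamma_1(e,f)<0$. Put $\ell(x)=x^\top Af$.

We first find a basis $b_1=e,b_2,\dots,b_d$ such that $\ell(b_k)=0$ for $k\ne2$ and all leading principal minors of $M$ are positive. This is immediate if $M=I$.

Otherwise, cyclic vectors of $M$ are dense. After a small perturbation preserving $e^\top Af=0$ and $\Gamma_1<0$, we may assume that $e$ is cyclic and $\ell(Me)\ne0$. For $1\le k<d$ put $b_{k+1}=\chi_k(M)e$, where
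$$\chi_1(t)=t-1,\qquad \chi_k(t)=t^k-\frac{\ell(M^ke)}{\ell(Me)}\,t+(-1)^k\quad(k\ge2).$$
This basis satisfies the condition on $\ell$. For $k<d$, the leading $k\times k$ block of $M$ represents multiplication by $t$ modulo $\chi_k$, so its determinant is $(-1)^k\chi_k(0)=1$. The last minor is $\det M$, which is positive because the index is $+1$.

Choose the basis of the $y$-space so that $A=I$. Then $B=-M$, and the second basis vector is a multiple of $f$. The Fisher–Fuller theorem [7, 2] says that, for a real matrix $M$ with positive leading principal minors, some positive diagonal $\Delta$ makes the eigenvalues of $\Delta M$ positive and distinct. Take an eigenvector $x$ of $\Delta M$ whose second coordinate is nonzero, and call its eigenvalue $\omega^2$.

For positive $G=\operatorname{diag}(g_1,\dots,g_d)$, put $H=\Delta G^{-1}$. Then $GAHB=-\Delta M$, so the pair is elliptic, and $(x,y)$ with $y=\omega G^{-1}x$ is a mode. Fix $g_2=1$. Fix $g_3,\dots,g_d$ so large that $y^\infty=\lim_{g_1\to\infty}y$ is close to a nonzero multiple of $f$, so that $\Gamma_1(e,y^\infty)<0$.

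As $g_1\to\infty$, both $H$ and $G-g_1ee^\top$ stay bounded. For this mode we obtain
$$\kappa=g_1\Gamma_1(e,y)+O(1)\to-\infty .$$
Finally, ellipticity and the inequality $\kappa<0$ are open conditions on $(G,H)$. ∎

**Proof of Lemma 4.5.** We allow $G,H$ to be complex symmetric and $\phi,\psi$ to be complex. Complex linear changes of $x$ and $y$, with the dual changes of $\xi$ and $\eta$, preserve the form of the system.

*Step 1: $C$ is affine in $\psi$.* By Lemma 3.1, $\nabla_xV_1(x,0)=0$ and $\nabla_yV_2(0,y)=0$. So the face dynamics have the form
$$\dot\xi=Ay+v^1_{xy}+v^1_{yy}+O(3),\qquad\dot\eta=Bx+v^2_{xy}+v^2_{xx}+O(3),$$
where subscripts show the variables in each quadratic term.

The cubic remainders in (4.4) add a cubic in $\eta$ to $\dot\xi$ and a cubic in $\xi$ to $\dot\eta$. The linear field with these additions is reversed by $\eta\mapsto-\eta$. By (F1) and (F2), they do not affect $C$.

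By (F1), $C$ is then a constant coming from the $O(3)$ terms, plus a homogeneous quadratic function of the two triples
$$(\phi,v^1_{xy},v^2_{xx})\quad\text{and}\quad(\psi,v^1_{yy},v^2_{xy}).$$
Drop the $O(3)$ terms. If the second triple vanishes, the field is reversed by $\eta\mapsto-\eta$. If the first vanishes, it is reversed by $\xi\mapsto-\xi$. By (F2), the quadratic function is bilinear in the two triples. Thus $C$ is affine in $\psi$, and its linear part $\mathcal T(\psi)$ can be computed with $v^1_{yy}=v^2_{xy}=0$.

*Step 2: the diagonal case.* Suppose $G=H=I$, $A=\operatorname{diag}(\alpha_k)$ and $B=\operatorname{diag}(\beta_k)$. Put $\mu_k=\lambda_k^2=\alpha_k\beta_k$. In the simplified system, $\dot\eta$ is a locally invertible function of $\xi$, and $\dot\xi$ is linear in $y$. In the coordinates $(\eta,\dot\eta)$ we obtain
$$\ddot\eta_k=\mu_ky_k+\sum_{j,m}\nu_{kjm}\,y_j\dot\eta_m+\cdots,\qquad y=\eta+\nabla\psi(\eta).$$
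The omitted terms are cubic terms independent of $\psi$ and terms of higher order, and
$$\nu_{kjm}=\frac{\beta_k\alpha_j\phi_{kjm}+\alpha_j\,\partial_{x_j}\partial_{x_m}(v^2_{xx})_k+\beta_k\,\partial_{x_m}\partial_{y_j}(v^1_{xy})_k}{\beta_m}. \tag{B.2}$$
Subscripts on $\phi$ and $\psi$ denote third derivatives.

Substitute $\eta_j=z_j+z_{-j}+\eta_j^\nu+\eta_j^\psi+O(3)$, where $z$ follows (B.1) and the two quadratic corrections are caused by $\nu$ and $\psi$. Put $y_j^\psi=\eta_j^\psi+\partial_j\psi$. Fix $k\ne l$ and $\varepsilon=\pm1$, and let $\Lambda=\lambda_k+\varepsilon\lambda_l$. The coefficients of $z_kz_{\varepsilon l}$ in $\eta_j^\nu$, $y_j^\psi$ and $\dot\eta_j^\psi$ are, respectively,
$$\frac{\varepsilon\lambda_l\nu_{jkl}+\lambda_k\nu_{jlk}}{\Lambda^2-\mu_j},\qquad\frac{\Lambda^2\psi_{jkl}}{\Lambda^2-\mu_j},\qquad\frac{\Lambda\mu_j\psi_{jkl}}{\Lambda^2-\mu_j}.$$
All three have zero coefficient at $z_lz_{-l}$.

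The cubic part of $\ddot\eta_k-\mu_k\eta_k$ that is linear in $\psi$ is
$$\mu_k\sum_j(\partial_k\partial_j\psi)\,\eta_j^\nu+\sum_{j,m}\nu_{kjm}\big(y_j^\psi\dot\eta_m+\eta_j\dot\eta_m^\psi\big).$$
Its coefficients at $z_kI_l$ and $z_{-k}I_l$ are opposite, since each is odd in the $\lambda$'s. By (B.1), the coefficient of $z_{\pm k}I_l$ in $\ddot\eta_k-\mu_k\eta_k$ is $\pm2\lambda_kc_{\pm k,l}$. Therefore
$$\lambda_k\mathcal T_{kl}=\sum_j\psi_{jkl}\sum_{\varepsilon=\pm1}\frac{\mu_k(\varepsilon\lambda_l\nu_{jkl}+\lambda_k\nu_{jlk})-\varepsilon\lambda_l\Lambda^2\nu_{kjl}+\Lambda\mu_j\nu_{klj}}{\Lambda^2-\mu_j}.$$

Restrict to forms $\psi$ with no monomial in three distinct variables, so that only $j=k$ and $j=l$ occur. For $j=k$, the fraction equals $\varepsilon(\mu_k\nu_{klk}/\lambda_l-\lambda_l\nu_{kkl})$, which sums to zero. For $j=l$, it equals
$$\frac{\mu_k\nu_{llk}+\varepsilon\lambda_k\lambda_l\nu_{lkl}-\varepsilon\lambda_l\Lambda\nu_{kll}}{\lambda_k+2\varepsilon\lambda_l}.$$
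Summing over $\varepsilon$ gives
$$\mathcal T_{kl}=\frac{2\rho_{kl}}{\mu_k-4\mu_l}\,\psi_{kll},\qquad\rho_{kl}=\mu_k\nu_{llk}-2\mu_l\nu_{lkl}+\mu_l\nu_{kll}.$$
The numbers $\psi_{kll}$, $k\neq l$, are independent. So the off-diagonal part of $\mathcal T$ is onto whenever all $\rho_{kl}$ are nonzero.

*Step 3: one complex triple $(G,H,\phi)$ for which it is onto.* Choose a complex basis of the $x$-space in which $M=\operatorname{diag}(m_k)$. Choose the $y$-basis so that $A=\operatorname{diag}(\alpha_k)$. Then $B$ is diagonal with $\beta_k=-\alpha_km_k$. The $\alpha_k$ are arbitrary nonzero numbers, so we can arrange nonresonance. Take $G=H=I$ in these bases.

Suppose the $m_k$ are distinct. By (B.2), the contribution of $\phi$ to $\rho_{kl}$ is
$$\alpha_l(\alpha_l\beta_k-\alpha_k\beta_l)\,\phi_{kll}=\alpha_k\alpha_l^2(m_l-m_k)\,\phi_{kll}.$$
So some $\phi$ makes every $\rho_{kl}$ nonzero.

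In the zero-sum case, the $x$-basis is arbitrary and $\beta_k=-\alpha_k$. Take $\phi=0$, and write $q_{k;jm}=\partial_j\partial_mq_k$. The terms $v^1_{xy}$ and $v^2_{xx}$ come from $q(x)^\top Ay$, so (B.2) gives
$$\nu_{kjm}=\frac{\beta_k\alpha_j}{\beta_m}(q_{k;jm}+q_{j;km}),\qquad\rho_{kl}=\mu_l\alpha_k(q_{l;lk}-q_{k;ll}).$$
The differences $q_{l;lk}-q_{k;ll}$ are rational functions of the basis, and they are permuted when the basis is reordered. It suffices to show that one of them is not identically zero.

Suppose $q_{1;12}=q_{2;11}$ in every basis $b_1,\dots,b_d$. Replacing $b_1$ by $tb_1$ fixes the left side and multiplies the right side by $t^2$. So $q_{1;12}=0$ in every basis. For all independent $b_1,b_2$, the vector $D^2q(b_1,b_2)$ is then a multiple of $b_2$. By symmetry it is also a multiple of $b_1$, so it vanishes. Hence $q=0$, contrary to (D2).

*Step 4: return to real parameters.* Consider the product of all the expressions $\sum_ln_l\lambda_l$ with $0<\sum_l|n_l|\le4$. It is invariant under signed permutations of the $\lambda_l$, so it is a polynomial in $(G,H)$. By Step 3 it is not zero. The nonresonant complex triples $(G,H,\phi)$ thus form the complement of an algebraic hypersurface, which is connected.

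By (F1), failure of surjectivity does not depend on the eigencoordinates, and is locally the vanishing of holomorphic minors. If it held on a nonempty open set of real triples, the identity theorem would extend it to all nonresonant complex triples. This contradicts Step 3.

Finally, at a real elliptic triple the map $\mathcal T$ is real. Surjectivity over $\mathbb C$ then implies surjectivity over $\mathbb R$. ∎

## C Proofs for Section 5

The proof of Theorem 5.3 has three steps: we build the regularizers, show that they work in nearby games, and then control the noise.

**Proof of Theorem 5.3.**

*Step 1: the regularizers.* If $\pi^*$ is deterministic, take $h_i=|\pi_i-\pi_i^*|^2$. The variable $\zeta$ is then absent, and Lemma 4.1(2) applies with $W=0$.

Otherwise, choose $G,H,\phi$ by Lemmas 4.4 and 4.5, and label the modes so that $\kappa_1<0$. Choose $\psi$ so that $C_{1l}=\kappa_l+2$ for $l\ge2$ and all other off-diagonal entries vanish. Lemma 4.3 gives $C_{11}=\kappa_1/2$ and $C_{ll}=-1$ for $l\ge2$. For $W=I_1+b\sum_{l\ge2}I_l$, equation (4.5) becomes
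$$\dot W=\frac{\kappa_1}2I_1^2+I_1\sum_{l\ge2}(\kappa_l+2)I_l-b\sum_{l\ge2}I_l^2+O(|z|^5). \tag{C.1}$$
For large $b$, the quadratic form in $I$ is negative definite. So $W$ satisfies the hypothesis of Lemma 4.1(2).

To realize these parameters, let $x'$ list the probabilities of player 1's unused actions, and put
$$h_1=\tfrac12x^\top G^{-1}x-\phi(G^{-1}x)+R|x|^4+|x'|^2 .$$
Its Hessian in $x$ is at least $(c_1-c_2|x|+4R|x|^2)I$ with $c_1>0$, so $h_1$ is strongly convex for large $R$. It yields the expansion (4.4). By Step 1 of the proof of Lemma 4.5, the value of $R$ does not affect $C$. Define $h_2$ in the same way, and let $h_i=|\pi_i-\pi_i^*|^2$ for the other players. In all cases $Q(0)=\pi^*$.

*Step 2: nearby games.* Keep $h$ fixed. The continuation of $\pi^*$ has the same support, so by Lemma 3.1 its linearization again has the form $\dot x=GAy$, $\dot y=HBx$. Simple negative eigenvalues of the real matrix $GAHB$ stay simple and negative under perturbation, and nonresonance persists.

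The normalizing coordinates and $C$ vary continuously with the game. Hence the quadratic form in (C.1) stays negative definite, which proves stabilizability. The constants in Lemma 4.1(2) depend only on this form, on the strict inequalities in Definition 2.2, and on bounds for finitely many derivatives. They are therefore uniform over nearby games.

*Step 3: the algorithm.* Given the history $\mathcal F_t$ and the perturbations $u^t$, the mean of $\hat V_i^t$ is $V_i(\hat\pi^t)+O(e^{-T^t/\tau})$. The $u_i^t$ are independent, with mean zero and covariance $I/k_i$. A first-order expansion of $V_i$ therefore gives
$$\mathbb E[Y^{t+1}-Y^t\mid\mathcal F_t]=\gamma^tv(\pi^t)+O(\epsilon_t),\qquad|Y^{t+1}-Y^t|^2=O(\epsilon_t).$$

Let $L$ be the function from Lemma 4.1 for the game being played. Fix a small $L_0>0$, and let $t^*$ be the first exit time from $\{L\le L_0\}$. If $\sigma$ is small, every step taken from this set stays within the region where Lemma 4.1 holds. So for $t<t^*$,
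$$\mathbb E[L(Y^{t+1})\mid\mathcal F_t]\le L(Y^t)-c'\gamma^tL(Y^t)^2+c''\epsilon_t .$$
Thus $L(Y^{t\wedge t^*})+c''\sum_{j\ge t}\epsilon_j$ is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P(t^*<\infty)\le\frac{L(Y^0)+c''\sigma}{L_0}.$$
This is at most $\varepsilon$ when $\sigma$ and the two neighborhoods are small.

On $\{t^*=\infty\}$, the supermartingale convergence theorem [16] shows that almost surely $L(Y^t)$ converges and $\sum_t\gamma^tL(Y^t)^2<\infty$. Since $\sum_t\gamma^t=\infty$, the limit is zero. So $\pi^t$ converges to the equilibrium, and so does $\hat\pi^t$ because $\delta^t\to0$. This proves part 1, starting from any period and any state.

For part 2, fix $(s,a)$ with all $r_i(s,a)\ne0$. The transitions are positive and $\hat\pi^t$ is fully mixed. So, whatever the perturbations are, there is positive probability that $(s,a)$ is the recorded pair in each of the first $n$ periods.

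On this event, $Y_i$ makes steps of length $k_i|r_i(s,a)|\gamma^t/\delta^t$, in directions determined by $u_i^t$. These lengths tend to zero and have infinite sum, so always stepping toward the origin gives $Y^n\to0$. For large $n$, a nonempty open set of perturbation sequences therefore yields $Q(Y^n)\in U$, and also $\sum_{t\ge n}\epsilon_t\le\sigma$. Now apply part 1 from period $n$. ∎

**Proof of Theorem 5.4.** By Lemma 4.1(1), it suffices to consider the face dynamics. Their linearization is $J\mathbf G$, where $\mathbf G=\operatorname{diag}(G_i(\pi^*))$ is positive definite.

1. The polynomial $\det(tI-J\mathbf G)$ is negative at $t=0$, so it has a positive root.

2. If $0$ were asymptotically stable, a small compact neighborhood would converge uniformly to $0$. This contradicts the invariance of the measure in Lemma 4.2.

3. The diagonal blocks of $J$ vanish, so $\operatorname{tr}(J\mathbf G)=0$. Stability would then force all eigenvalues to be purely imaginary, and hence $\operatorname{tr}((J\mathbf G)^3)=0$.

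   As in Appendix A, the games with $v^\Phi(\pi^*)=0$ form a connected analytic manifold. On it $\mathbf G$ is constant, and near $\mathcal G$ the profile $\pi^*$ is a regular equilibrium. So it suffices to find one game on this manifold with $\operatorname{tr}((J\mathbf G)^3)\ne0$.

   Let players $1,2,3$ randomize in states $s_1,s_2,s_3$, with indices taken modulo 3. Let $\ell_j$ be a small nonzero linear function of player $j$'s deviation at $s_j$. Pay player $j$ the reward $\ell_{j+1}$ in state $s_{j+1}$, and set all other rewards to zero. Use the holding kernel with $\theta_s=\frac12+\sum_{j:s_j=s}\ell_j$. If $|S|=1$, pay player $j$ the reward $\ell_j\ell_{j+1}$ instead.

   In both cases, the only nonzero blocks of $J$ are $J_{j,j+1}=c_j\ell_j\ell_{j+1}^\top$, with $c_j\ne0$. Therefore
$$\operatorname{tr}((J\mathbf G)^3)=3\prod_{j=1}^3c_j\,\ell_j^\top G_j\ell_j\ne0 .\qquad∎$$

**Proof of Theorem 5.1.** Take a game satisfying Theorem 3.2. Equilibria of type (a) or (b) are stabilizable by Theorem 5.3. Any other equilibrium is regular and mixed, so at least two players randomize. Since it fails (b), either its index is $-1$, or each player randomizes in at most one state, or at least three players randomize. Theorem 5.4 excludes each of these cases. ∎
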